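# Understanding Conditional Platform Entry: Clocks, Quotas, and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketplace that copies its sellers' successful products must leave them enough to make exploration worthwhile. In the Stackelberg model of Seo, Wang and Parkes, it does so by giving each product a *clock*, a fixed delay between success and entry. We ask how much more the platform can earn if its entry on one product may depend on the seller's conduct on the others. Suppose there are $M$ products, a common discount factor $\gamma\ge 1/2$, and a fixed margin between good and bad rewards. We show that the worst-case gain over the best clocks is a factor $\Theta(\sqrt{\min\{M,1/(1-\gamma)\}})$, and we find the leading constant when failed products are worthless. A simple policy explains the gain. Under a *quota*, the seller first explores a list of products that the platform copies at once, and in return keeps all other products. On every such market, a clock policy or a quota earns a constant fraction of the best randomized, history-dependent revenue. Without the common discount factor or the margin, the gain is unbounded with at most three products.

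## 1 Introduction

Online marketplaces learn what sells by watching third-party sellers, and can then offer the successful products themselves. Seo, Wang and Parkes [1] model this as a game in which the platform commits to an entry policy. A seller, who can offer one product at a time, then decides what to explore. Their most flexible entry policy assigns a separate delay to each product.

A platform, however, sees a seller's whole catalog. It could spare one product on the condition that the seller tries out others. *How much is this leverage across products worth, and how complicated must a policy be to exploit it?*

The seller's limited capacity makes the question interesting. A clock repays an innovation with selling time, and a seller who is being repaid is not exploring. Consider $n$ small products, each yielding $1/\sqrt n$ per period and costing as much as a perpetuity of $1/n$. Each needs a $1/\sqrt n$ share of the seller's discounted lifetime to break even. Clocks can thus finance about $\sqrt n$ of them, for a revenue of about $1$. Now add a large product with net value $1$ that needs almost the whole lifetime to break even. It adds almost nothing to the best clock revenue. Yet if periods are short, a promise never to copy it repays all $n$ small products, and the revenue becomes about $\sqrt n$.

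***Our Contributions.*** We show that this example is the worst case, and that its mechanism is the only one that matters up to constants. Let $\mathrm{OPT}$, $\mathrm{CLK}$ and $\mathrm{QUO}$ be the best revenues of arbitrary policies, clocks and quotas.

Theorem 1 shows that the worst-case ratio $\mathrm{OPT}/\mathrm{CLK}$ has order $\sqrt{\min\{M,1/(1-\gamma)\}}$. When bad rewards are zero and this quantity is large, the ratio is asymptotic to
$$\Gamma=\sqrt{\frac{h(1-h)}{1-\gamma}},\qquad h=\min\{1-\gamma^M,\tfrac12\}.$$
This is about $\sqrt M$ for very patient players, and equals $\frac12(1-\gamma)^{-1/2}$ for large catalogs.

Theorem 2 shows that $\mathrm{OPT}=O(\max\{\mathrm{CLK},\mathrm{QUO}\})$ on every market with a fixed margin. One of three explicit policies attains the bound, and each is built in $O(M\log M)$ operations. When bad rewards are zero and periods are short, quotas are nearly optimal whenever clocks are far from optimal (Proposition 2). Appendix A shows that the square-root law needs both the common discount factor and the margin.

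### 1.1 Related Work

***Models of Platform Entry.*** Seo et al. [1] characterize the seller's response to clocks, and optimize product-specific clocks by searching exponentially many regions. Madsen and Vellodi [2] study how rules on data use change imitation and innovation. We know of no earlier bound that compares clocks with unrestricted entry policies.

***Contracts for Search.*** Hoefer et al. [3] and Ezra et al. [4] design payments for an agent who solves a Pandora's box problem. If the agent has no intrinsic value for prizes, a fixed contract already attains the first best [3, Theorem 3]. Bollini et al. [5] show that history-dependent contracts can strictly beat Markov ones in MDPs. They also optimize such contracts for an explicitly given state space, which here would be exponential in $M$. These principals pay in money, which does not use up the agent's time.

***Incentives Without Money.*** Demanding work first and rewarding it later is a familiar idea [6, 7], also when rewards are permissions or favors [8, 9] or scarce exclusive rights [10]. Pooling incentive constraints across markets goes back to Bernheim and Whinston [11]. Quotas apply these ideas. Our contribution is the tight size of the gain and the approximation guarantee.

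***Simple Versus Optimal Mechanisms.*** Theorem 2 is modeled on the result of Babaioff et al. [12] that separate sales or a grand bundle approximate the optimal revenue from an additive buyer. Our proofs use Whittle's retirement option [13]. Our markup clocks adapt the standard device of giving the agent a small share of the principal's payoff (see, e.g., [4]).

## 2 A Single-Seller Model with Conditional Entry

### 2.1 The Stackelberg Game

***Products.*** Product $j\in[M]$ has an innovation cost $c_j\ge0$. Independently of the other products, it is good with probability $p_j\in[0,1]$. It yields $g_j$ per period if good and $b_j$ if bad, where $g_j>b_j\ge0$. We assume that the market has *margin* $\theta\in(0,1]$, meaning
$$\max_j b_j\le(1-\theta)\min_j g_j .$$
Margin $1$ means that all bad rewards are zero. The reward values used in [1] have margin at least $1/3$.

***Timing and Payoffs.*** In each period $t=0,1,\dots$, the platform may first enter any products that were revealed to be good in earlier periods. It collects their rewards from then on. The seller then offers one product that has not been entered, or idles. The first time she offers $j$, she pays $c_j$, its type becomes public, and she collects that period's reward.

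Both players discount by $\gamma\in[1/2,1)$. We put $\delta=1-\gamma$ and multiply all payoffs by $\delta$, so a perpetual flow $w$ is worth $w$. The expected payoffs of the platform and the seller are $u_p$ and $u_s$. The *effective number of products* is
$$N=(1-\gamma^M)/\delta,\qquad (1-1/e)\min\{M,1/\delta\}\le N\le\min\{M,1/\delta\}.$$
Note that $\sqrt N/2\le\Gamma\le\sqrt N$.

***Entry Policies.*** The platform commits to any rule, possibly randomized, that maps histories to entry decisions. The seller best responds, with ties resolved in the platform's favor. $\mathrm{OPT}$ is the supremum of the resulting revenue $u_p$. The values $\mathrm{CLK}$ and $\mathrm{QUO}$ are the suprema over two subclasses.

- A *clock policy* enters a good product $j$ exactly $T_j\in\{1,2,\dots,\infty\}$ periods after its exploration. This is the heterogeneous entry of [1].
- A *quota* is a list $Q$ of products, to be explored in periods $0,\dots,|Q|-1$. These products have clock $1$. If the seller completes the list on schedule, no other product is ever entered. If she departs from it, all products have clock $1$.

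### 2.2 The Seller's Policy and Outside Option

As a tool for the analysis, we sometimes give the seller a *safe option* that pays $w$ in any period in which she takes it. We use one external result.

**Fact 1** ([1, Proposition 1]; [14] when there is no entry). *Under clocks, with or without a safe option, it is optimal to choose an alternative of largest Gittins index in each period, keeping a good product until entry. A product's index depends only on its own parameters, clock and state. Idling, the safe option, a good product and a bad product have indices $0$, $w$, $g_j$ and $b_j$. An undeveloped product has index above $w$ exactly when exploring it and stopping optimally gives a positive expected surplus over the flow $w$.*

For $0\le w\le\max_j b_j$, define the effective cost and the surplus of $j$ by
$$k_j(w)=\delta c_j-(1-p_j)\max\{b_j-w,\ \delta(b_j-w)\},\qquad s_j(w)=p_j(g_j-w)-k_j(w).$$
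The maximum reflects the choice between keeping a bad product forever and dropping it at once. Under clock $T$, the best surplus over $w$ from exploring $j$ is $s_j(w)-p_j(g_j-w)\gamma^T$.

***Accounting.*** Fix any entry policy and seller strategy. Let $y_j=\mathbb E[\gamma^{t_j}]$, where $t_j\le\infty$ is the period in which $j$ is explored. Let $z_j$ be the expected total weight of the periods in which the seller collects $g_j$ from $j$, where period $t$ has weight $\delta\gamma^t$. She offers one product at a time, and the type of $j$ is independent of $t_j$. Hence
$$y_j\le1,\qquad \sum_j y_j\le N,\qquad \sum_j z_j\le1,\qquad z_j\le p_jy_j. \tag{1}$$
The two players cannot collect the same reward. Also, the weight of the periods spent on $j$ when it is bad lies between $\delta(1-p_j)y_j$ and $(1-p_j)y_j$. So, with or without a safe option $w$,
$$u_p\le\sum_j g_j(p_jy_j-z_j),\qquad u_s-w\le\sum_j\big((g_j-w)z_j-k_j(w)y_j\big). \tag{2}$$

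***Simulation.*** Let $V_w(U)$ be the seller's value when there is no entry, only the products in $U$ are available, and she has a safe option $w$. In that market she can *simulate* any play of the original game, by privately drawing the platform's coins and the types of the products outside $U$. She copies the play's explorations in $U$ and any of its later offers in $U$, and takes the safe option in the other periods. In particular, $V_w(U)-w$ is monotone and subadditive in $U$.

***Two Levels.*** Let $\mu_j=p_jg_j+(1-p_j)b_j-\delta c_j$ be the value of selling $j$ forever, and let $j^\circ$ maximize $\min\{b_j,\mu_j\}$. Define
$$w_0=\min\{w\ge0:\ k_j(w)\ge0\text{ for all }j\},\qquad \beta=\max\{0,\min\{b_{j^\circ},\mu_{j^\circ}\}\},$$
$$W=V_0([M]),\qquad \Delta=W-w_0 .$$
Thus $W$ is the seller's value under a ban on entry. The next lemma shows that $\Delta$ bounds what the platform can take from her.

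**Lemma 1.**

(a) *We have $w_0\le\beta$. Every $j$ with $s_j(\beta)>0$ has $b_j\le\beta$.*

(b) *If $j^\circ\in U$, then $V_0(U)=V_\beta(U)$.*

(c) *A best response to any entry policy satisfies $W-u_s\le\Delta/\theta$.*

*Proof.* (a) For $w\le b_j$ we have $s_j(w)=\mu_j-w$. If $b_j>\beta$, then $\mu_j\le\beta$, so $s_j(\beta)\le0$ and $k_j(\beta)\ge0$. If $b_j\le\beta$, then $k_j(\beta)\ge\delta c_j\ge0$.

(b) This is trivial if $\beta=0$. Otherwise $j^\circ$ has index at least $\beta$ in every state when there is no entry, so the safe option is never needed.

(c) If $w_0=0$, use $u_s\ge0$. Otherwise, since the functions $k_j$ are continuous and nondecreasing, some $j$ has $k_j(w_0)=0$ and $k_j(w)<0$ for all $w<w_0$. This forces $b_j\ge w_0$ and $\delta c_j=(1-p_j)(b_j-w_0)$. The seller can explore $j$ and keep it if it is bad, so $u_s\ge(1-p_j)w_0$. Moreover $\Delta\ge\mu_j-w_0=p_j(g_j-w_0)$. The margin gives $\theta w_0\le(1-\theta)(g_j-w_0)$. Therefore $W-u_s\le\Delta+p_jw_0\le\Delta/\theta$. ∎

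### 2.3 Finding Good Clocks

Break-even clocks may lead the seller to explore in an order that is poor for the platform. We therefore leave her a small markup, which aligns her ranking of products with the platform's.

Fix $\varepsilon>0$ and $w\in\{w_0,\beta\}$. The *markup clocks at level $w$* are defined as follows. If $s_j(w)>0$, then $T_j$ is the least positive integer such that
$$a_j:=p_j(g_j-w)\gamma^{T_j}\le s_j(w)/(1+\varepsilon).$$
Otherwise $T_j=1$, and $a_j$ is given by the same formula. Minimality and $k_j(w)\ge0$ give $s_j(w)\le(1+\varepsilon)a_j/\gamma$. Consequently
$$s_j(w)-a_j\le\frac{\varepsilon+\delta}{\gamma}a_j\ \text{ for all }j,\qquad s_j(w)-a_j\ge\frac{\varepsilon}{1+\varepsilon}s_j(w)\ \text{ if }s_j(w)>0. \tag{3}$$
Let $R\le\mathrm{CLK}$ be the larger revenue of these two policies in the original market, and put
$$\Lambda=\frac{(1+\varepsilon)(\varepsilon+\delta)}{\gamma\varepsilon}R .$$
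For $\varepsilon=\delta$ we have $\Lambda\le6R$.

**Lemma 2.** *Under the markup clocks at level $w\in\{w_0,\beta\}$, a seller with safe option $w$ earns at most $w+\frac{\varepsilon}{1+\varepsilon}\Lambda$.*

*Proof.* Run the index policy, moving to the safe option for good once no product has index above $w$. We have $z_j\le p_j(1-\gamma^{T_j})y_j$, so (2) and (3) give
$$u_s-w\le\sum_j(s_j(w)-a_j)y_j\le\frac{\varepsilon+\delta}{\gamma}\sum_j a_jy_j .$$
Without the safe option, the index policy acts identically up to that moment. Hence $R\ge\sum_jp_jg_j\gamma^{T_j}y_j\ge\sum_ja_jy_j$. ∎

From now on $k_j$, $s_j$ and $T_j$ refer to level $\beta$, and $J=\{j:s_j>0\}$. We write $s(U)$ and $k(U)$ for sums over a set $U$. The *duration* of $j\in J$ is
$$d_j=p_j(1-\gamma^{T_j})+(1-p_j)\delta .$$
It is the expected weight of the time spent on $j$ if a success is kept until entry and a failure is dropped. Since $\gamma/(1+\varepsilon)\ge1-\delta-\varepsilon$, we have
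$$p_j\gamma^{T_j}\ge(1-\delta-\varepsilon)\frac{s_j}{g_j-\beta}\ge p_j-\frac{k_j}{g_j-\beta}-(\delta+\varepsilon)p_j,$$
and so
$$d_j\le\frac{k_j}{g_j-\beta}+\delta+\varepsilon\le\frac{k_j}{s_j}+\delta+\varepsilon. \tag{4}$$
This is the source of the square root. For every $\lambda\ge0$,
$$s_j\le\lambda d_j\quad\Longrightarrow\quad s_j\le\lambda(\delta+\varepsilon)+\sqrt{\lambda k_j}. \tag{5}$$
Indeed, if $s_j>\sqrt{\lambda k_j}$, then $\lambda k_j/s_j\le\sqrt{\lambda k_j}$, and (4) applies.

For a list $L=(j_1,\dots,j_n)$ of distinct products in $J$, let
$$F(L)=\sum_i s_{j_i}\prod_{l<i}(1-d_{j_l}).$$

**Lemma 3.**

(a) *Every list has $F(L)\le\Lambda$. In particular, $s_j\le\Lambda$ for all $j$.*

(b) *$\Delta\le2\Lambda$.*

(c) *Every $v\in[0,1]^J$ satisfies $\sum_j s_jv_j\le2\Lambda\big(1+\sum_jd_jv_j\big)$.*

(d) *If also $\sum_jv_j\le N$, then*
$$\sum_js_jv_j\le2\Lambda\big(1+(\delta+\varepsilon)N\big)+\sqrt{2\Lambda N\textstyle\sum_jk_jv_j}.$$

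*Proof.* (a) Under the markup clocks at level $\beta$, let the seller work through $L$, keeping successes until entry and dropping failures, and then take the safe option. By Lemma 1(a) and (3), her surplus over $\beta$ is at least $\frac{\varepsilon}{1+\varepsilon}F(L)$. Apply Lemma 2.

(b) With no entry and safe option $\beta$, the index policy explores $J$ in a fixed order $L$ and keeps the first success forever. By Lemma 1(b),
$$W-\beta=\sum_is_{j_i}\prod_{l<i}\gamma(1-p_{j_l})\le F(L)\le\Lambda, \tag{6}$$
because $\gamma(1-p_j)\le1-d_j$. If $\beta>w_0$, then $s_{j^\circ}(w_0)=\mu_{j^\circ}-w_0\ge\beta-w_0>0$. Under the markup clocks at level $w_0$, exploring only $j^\circ$ then gives a surplus of at least $\frac{\varepsilon}{1+\varepsilon}(\beta-w_0)$ over $w_0$. Lemma 2 yields $\beta-w_0\le\Lambda$.

(c), (d) We may assume $J\ne\emptyset$, so $\Lambda>0$. Let $L$ list the products with $s_j>2\Lambda d_j$, and let $\Pi=\prod_{j\in L}(1-d_j)$. Telescoping gives $\Lambda\ge F(L)\ge2\Lambda(1-\Pi)$, so $\Pi\ge1/2$. Then $\Lambda\ge F(L)\ge s(L)/2$, and these products contribute at most $2\Lambda$. For the other products, use $s_j\le2\Lambda d_j$ to get (c), and use (5) with Cauchy–Schwarz to get (d). ∎

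### 2.4 Bounding an Arbitrary Policy

Fix any entry policy and a best response. We split exploration into a part that pays for itself and a part that other products subsidize. Define
$$m_j=(g_j-\beta)z_j-k_jy_j,\qquad A=\{j:m_j>0\},\qquad K=\sum_{j\in A}m_j .$$
By (1), $m_j\le s_jy_j$, so $A\subseteq J$. For $j\in J$, the *subsidized exploration* is $x_j=-m_j/k_j$ if $m_j<0$, and $x_j=0$ otherwise. Thus $0\le x_j\le y_j$, and $x$ vanishes on $A$.

**Lemma 4.** *We have $\beta+K\le V_\beta(A)$, and*
$$\sum_{j\in J}k_jx_j\le\beta+K-u_s\le\Delta/\theta, \tag{7}$$
$$\theta u_p\le\sum_{j\in J}s_jx_j+2\Lambda\big(2+(\delta+\varepsilon)N\big)+\Delta/\theta. \tag{8}$$

*Proof.* Simulate the play on $A$, copying the explorations and the sales of good products. Since $b_j\le\beta$ on $A$, this earns $\beta+K$. Hence $\beta+K\le V_\beta(A)\le W$. By (2), $\sum_jm_j\ge u_s-\beta$, so $\sum_{j\notin A}(-m_j)\le\beta+K-u_s$. Lemma 1(c) now gives (7).

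The margin gives $\theta g_j\le g_j-\beta$. By (2) and (7),
$$\theta u_p\le\sum_j(g_j-\beta)(p_jy_j-z_j)=\sum_j(s_jy_j-m_j)\le\sum_{j\in J}s_jy_j+\Delta/\theta .$$
For $j\in J$ we have $k_j(y_j-x_j)\le(g_j-\beta)z_j$. So (4) and (1) give $\sum_{j\in J}d_j(y_j-x_j)\le1+(\delta+\varepsilon)N$. Applying Lemma 3(c) to $y-x$ proves (8). ∎

For $\varepsilon=\delta$, the bounds $\delta N\le1$ and $\Delta\le2\Lambda$ turn (8) into
$$\theta u_p\le\sum_js_jx_j+10\Lambda/\theta. \tag{9}$$

## 3 The Value of Conditional Entry

### 3.1 An Illustration of Leverage Across Products

We first make the example of the introduction exact. Call a policy *separable* if its treatment of each product depends only on that product's history and on independent coins. We allow separable policies to charge nonnegative transaction fees as well, so they include all three policy settings of [1].

Under a separable policy, a best response earns a nonnegative expected net payoff on each product. Otherwise the seller could privately simulate that product and idle whenever she would have offered it.

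**Proposition 1.** *Let $N\ge4$ and $\sigma\in[1/2,1)$. There is a market of margin $1$ in which every separable policy has $u_p+u_s\le1$, while a quota earns at least $\gamma\sqrt{\sigma(\Gamma^2-1)}$.*

*Proof.* Let $n$ be the largest integer with $n\le M-1$ and $\gamma^n\ge1/2$. Then $n\ge1$ and $h-\delta\le1-\gamma^n\le h$. Every product has
$$p_j=1,\qquad b_j=0,\qquad \delta c_j=\frac{g_j^2}{1+g_j},\qquad\text{so that}\quad s_j=\frac{g_j}{1+g_j}.$$
One large product has $s_j=\sigma$. The other products are small, with $g_j=r$, where $r^2=\delta\sigma\gamma^n/(1-\gamma^n)$.

Under a separable policy, breaking even on $j$ requires $g_jz_j\ge\delta c_jy_j$, that is, $z_j\ge s_jy_j$. Thus $u_p+u_s\le\sum_js_jy_j\le\sum_jz_j\le1$.

Now take a quota of $n$ small products. Since $\delta\le1/4$, we have $r^2\ge\delta/2\ge(\delta/\gamma)^2$, so every product has $g_j\ge\delta/\gamma$. Under clock $1$, exploring $j$ then earns $\delta g_j-\delta c_j\le0$. Departing from the quota is therefore worth at most $0$. With $i\le n$ products left, completing the quota and then keeping the large product is worth at least
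$$\gamma^i\sigma-r^2(1-\gamma^i)/\delta\ge0 .$$
So the seller complies, and the revenue is
$$r\gamma(1-\gamma^n)/\delta=\gamma\sqrt{\sigma\gamma^n(1-\gamma^n)/\delta}\ge\gamma\sqrt{\sigma(1-h)(h-\delta)/\delta}\ge\gamma\sqrt{\sigma(\Gamma^2-1)}.\qquad∎$$

For comparison, a platform that could reimburse costs in cash would earn $\sigma N$ from $M$ copies of the large product. The next theorem shows that no entry policy achieves such a linear gain.

### 3.2 The Square-Root Law

**Theorem 1.**

(a) *Every market of margin $\theta$ satisfies $\mathrm{OPT}\le\theta^{-2}(12\sqrt N+96)\,\mathrm{CLK}$.*

(b) *For given $M$ and $\gamma$, the supremum of $\mathrm{OPT}/\mathrm{CLK}$ over markets of margin $1$ with $\mathrm{CLK}>0$ lies between $\Gamma-2$ and $\Gamma+O(N^{1/4})$. The implied constant is absolute.*

*In particular, for each fixed $\theta$ the worst-case ratio is $\Theta(\sqrt N)$.*

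*Proof.* For (a), take $\varepsilon=\delta$. By (7) and Lemma 3(b) and (d), $\sum_js_jx_j\le6\Lambda+2\Lambda\sqrt{N/\theta}$. Then (9) gives $\theta^2u_p\le(2\sqrt N+16)\Lambda$, and $\Lambda\le6\,\mathrm{CLK}$.

The lower bound in (b) is trivial for $N<4$. For $N\ge4$, let $\sigma\to1$ in Proposition 1 and use $\delta\Gamma\le1$.

For the upper bound in (b), we have $w_0=\beta=0$. Take $\varepsilon=N^{-3/4}$ and $\ell=N^{1/4}$. Since $\delta\le1/N$,
$$\Lambda\le(1+O(1/\ell))\,\mathrm{CLK},\qquad(\delta+\varepsilon)N\le1+\ell .$$
Fix a policy and a best response. By (8), $u_p\le\sum_js_jx_j+O(\ell\Lambda)$, and we may assume $\Lambda>0$. Let $q=\delta\sum_{j\notin A}y_j\le1-\gamma^M$ be the weight of the periods spent exploring outside $A$. We bound $\sum_js_jx_j$ in three steps.

**Step 1 (A Threshold Rate).** Sort $J\setminus A$ by decreasing $s_j/d_j$. Let $L$ be the shortest prefix with total duration at least $\ell$, and let $\lambda$ be the ratio of its last product. If there is no such prefix, let $L=J\setminus A$ and $\lambda=0$. Put $\lambda'=(1-e^{-\ell})\lambda$. Telescoping gives $\lambda'\le F(L)\le\Lambda$. Lemma 3(c) gives $s(L)\le2\Lambda(\ell+2)$. All other products of $J\setminus A$ have $s_j\le\lambda d_j$.

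**Step 2 (Time Reduces the Subsidy).** Simulate the play on $A$ with a safe option $\lambda'$. The periods spent exploring outside $A$ are free, so $K+q\lambda'\le V_{\lambda'}(A)$.

The index policy that attains $V_{\lambda'}(A)$ explores some list $L'=(j_1,\dots,j_n)$ in $A$. It keeps the first success, and takes the safe option if all fail. Writing $L'L$ for the concatenated list, we obtain
$$K+q\lambda'\le\sum_is_{j_i}\prod_{l<i}\gamma(1-p_{j_l})+\lambda'\prod_{l\le n}\gamma(1-p_{j_l})\le F(L'L)\le\Lambda .$$

**Step 3 (Optimization).** We have $\sum_jx_j\le q/\delta$. By (7) and $u_s\ge0$, we also have $\sum_jk_jx_j\le K\le\Lambda-q\lambda'$. Apply (5) outside $L$, and then Cauchy–Schwarz:
$$\sum_js_jx_j\le s(L)+\lambda(1+\ell)+\sqrt{\lambda\,(q/\delta)\,(\Lambda-q\lambda')}.$$
The first two terms are $O(\ell\Lambda)$. Put $\tau=q\lambda'/\Lambda\le1-\gamma^M$. The last term equals
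$$\Lambda\sqrt{\frac{\tau(1-\tau)}{\delta(1-e^{-\ell})}}\le\frac{\Lambda\Gamma}{\sqrt{1-e^{-\ell}}}.$$
Since $\Gamma\le\ell^2$, it follows that $u_p\le(\Gamma+O(\ell))\,\mathrm{CLK}$. ∎

## 4 Finding a Near-Optimal Conditional Policy

Clocks alone are not approximately optimal, by Theorem 1. Neither are quotas. For a single product with $p_1=1$ and $\delta g_1<\delta c_1<g_1$, every quota earns nothing, while a long clock earns a positive amount. Together, the two classes suffice.

**Theorem 2.** *Every market of margin $\theta$ satisfies*
$$\theta^2\,\mathrm{OPT}\le282\,\mathrm{CLK}+144\,\mathrm{QUO}.$$
*The bound holds with $\mathrm{CLK}$ replaced by the larger revenue of two explicit clock policies, and $\mathrm{QUO}$ by the revenue of one explicit quota. All three can be built with $O(M\log M)$ arithmetic operations, counting logarithms and rounding.*

*Proof.* Take $\varepsilon=\delta$, and fix any policy and best response. If $\Delta\le16\delta\Lambda$, then (7) and Lemma 3(d) give $\sum_js_jx_j\le6\Lambda+\Lambda\sqrt{32/\theta}\le12\Lambda/\theta$, and (9) gives the bound. So assume $\Delta>16\delta\Lambda$. We build a quota in four steps.

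**Step 1 (A Knapsack).** Give each $j\in J\setminus\{j^\circ\}$ the size $\omega_j=2\delta+16k_j/\Delta$. Sort these products by decreasing $s_j/\omega_j$, and let $Q^+$ be the longest prefix of total size at most $1$.

By (1) and (7), $\sum_{j\ne j^\circ}\omega_jx_j\le18/\theta$. So $\theta x/18$, restricted to these products, is a feasible fractional packing. The greedy prefix loses at most one item against any such packing, and each $s_j\le\Lambda$. Hence
$$\sum_js_jx_j\le\Lambda+\frac{18}{\theta}\big(s(Q^+)+\Lambda\big).$$

**Step 2 (Leaving a Reward).** Split $Q^+$ into two parts by adding each product to the part with the smaller current $s$-sum. The two sums differ by at most $\Lambda$. The complements of the parts cover $[M]$. By subadditivity, the part $Q$ whose complement has the larger value satisfies
$$V_\beta([M]\setminus Q)-\beta\ge(W-\beta)/2 .$$
This set, in any order, is our quota. Its total size is at most $1$, so $\gamma^{|Q|}\ge1-\delta|Q|\ge1/2$ and $k(Q)\le\Delta/16$. Since $s(Q^+)\le2s(Q)+\Lambda$, Step 1 gives
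$$\sum_js_jx_j\le\big(36\,s(Q)+37\Lambda\big)/\theta. \tag{10}$$

**Step 3 (Compliance).** Exploring $j\in Q$ for one period gives an expected surplus of at least $-k_j$ over $\beta$. Since $j^\circ\notin Q$, Lemma 1(b) shows that the seller can earn $V_\beta([M]\setminus Q)$ after completing the quota. At every stage, completing it is therefore worth at least
$$\beta-k(Q)+\tfrac14(W-\beta)\ge w_0+\tfrac{3}{16}\Delta .$$

Suppose she departs at a stage when no revealed bad product pays more than some $w\ge w_0$. All her earlier successes have been entered, and all clocks are $1$. She can then earn no more than in a fresh market with the markup clocks at level $w_0$ and a safe option $w$. Raising a safe option from $w_0$ to $w$ adds at most $w-w_0$ to her value. By Lemma 2, departing is worth at most
$$w+\delta\Lambda. \tag{11}$$
For $w=w_0+\Delta/8$, this is less than $w_0+\frac3{16}\Delta$. So she complies as long as she has found no bad reward above $w_0+\Delta/8$.

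**Step 4 (Revenue).** For $j\in Q$, the inequality $k_j(w_0)\ge0$ gives $(1-p_j)(b_j-w_0)\le\delta c_j\le k_j$. By a union bound, the probability that some product of $Q$ is bad with reward above $w_0+\Delta/8$ is at most $8k(Q)/\Delta\le1/2$.

Each product of $Q$ is thus explored on schedule with probability at least $1/2$, independently of its own type. The quota earns at least
$$\sum_{j\in Q}\tfrac12\gamma^{|Q|}p_jg_j\ge s(Q)/4 .$$
With (9) and (10), this gives $\theta^2u_p\le144\,\mathrm{QUO}+47\Lambda$, and $\Lambda\le6R$.

The three policies do not depend on the policy that we fixed. The levels and the markup clocks have closed forms. The quota is defined whenever $\Delta>0$, and can be taken empty otherwise. Building it takes a sort and three evaluations of $V_\beta$. Each evaluation is a sum of the form (6), ordered by the closed-form indices of [1]. ∎

A platform that announces one of the three policies uniformly at random therefore earns $\Omega(\theta^2)\,\mathrm{OPT}$. We have not optimized the constants. When failed products are worthless and $\delta M$ is small, the coefficient of the quota can be brought close to $1$.

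**Proposition 2.** *Every market of margin $1$ satisfies $\gamma^{2M}\,\mathrm{OPT}\le\mathrm{QUO}+114\,\mathrm{CLK}$.*

*Proof.* Take $\varepsilon=\delta$, and fix a policy and a best response. Lemma 4 gives $\sum_jk_jx_j\le K\le V_0(A)$. Put $B=\gamma^MK-\delta\Lambda$. Write $\gamma^Mx=x'+x''$ as a sum of nonnegative multiples of $x$ such that $\sum_jk_jx''_j\le\delta\Lambda$, and either $x'=0$ or $\sum_jk_jx'_j\le B$. Lemma 3(d) gives $\sum_js_jx''_j\le8\Lambda$.

If $x'\ne0$, greedy packing gives a set $Q\subseteq J\setminus A$ with $k(Q)\le B$ and $s(Q)\ge\sum_js_jx'_j-\Lambda$. At every stage, completing this quota is worth at least $\gamma^MV_0(A)-k(Q)\ge\delta\Lambda$. Departing is worth at most $\delta\Lambda$ by (11), whose proof applies to any quota. So $\mathrm{QUO}\ge\gamma^Ms(Q)$.

In either case $\gamma^{2M}\sum_js_jx_j\le\mathrm{QUO}+9\Lambda$. Now apply (9) and $\Lambda\le6\,\mathrm{CLK}$. ∎

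## 5 Discussion

Clocks already collect a constant fraction of the surplus from exploration that pays for itself. Any much larger revenue must come from using the seller's profit on some products to subsidize others. The subsidy is at most a constant times the clock revenue, and the surplus it buys on each product is roughly bounded by a square root of the amount spent. A quota spends the subsidy well, so randomization and finer use of the history add only a constant factor.

For regulation, tying entry to the seller's conduct can both create and redistribute surplus. In the market of Proposition 1, requiring separable policies lowers the joint payoff of the platform and the seller by a factor of order $\sqrt N$. Yet the quota leaves the seller at most $r=O(N^{-1/2})$, compared with at least $\sigma$ under a ban on entry.

Our guarantees concern one seller and a common discount factor. The single-seller experiments of [1] use a more patient platform. Appendix A shows that no bound in terms of $M$ and the discount factors holds in that case. We leave open whether another small family of policies is approximately optimal there, and how competition among sellers changes the platform's leverage.

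## A Markets with an Unbounded Gain

**Proposition 3.** *Fix the seller's discount factor $\gamma\in(1/2,1)$. The ratio $\mathrm{OPT}/\mathrm{CLK}$ is unbounded in each of the following cases.*

(a) *The platform has a fixed discount factor $\gamma_p\in(0,1)$ different from $\gamma$, and there are two products with zero bad rewards.*

(b) *The discount factors agree, and there are three products with $\max_jb_j=\min_jg_j$.*

*Proof.* In (a) we multiply the platform's revenue by $1-\gamma_p$, and $T$ is a large integer. Recall from Section 3.1 that under clocks the seller breaks even on each product.

***A More Patient Platform.*** Let $(p_j,g_j,\delta c_j)$ be $(1,2,1)$ for product 1 and $(\frac12,G,\frac G2)$ for product 2, where $G=\gamma^{1-T}$. Product 2 loses money under every finite clock, so $\mathrm{CLK}\le2$.

Let the platform use clocks $(\infty,T)$ if the seller explores product 2 in period $0$, and clocks $(1,1)$ otherwise. Refusing is worth at most $0$. Accepting, and switching to product 1 after a failure, is worth at least $-\gamma^TG/2+\gamma/2=0$. The revenue is $\frac\gamma2(\gamma_p/\gamma)^T$, which is unbounded if $\gamma_p>\gamma$.

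***A Less Patient Platform.*** Let $(p_j,g_j,\delta c_j)$ be $(1,\gamma^{-T},\gamma^{-T}-1)$ for product 1 and $(1,\frac12,\frac12)$ for product 2. Under clocks, product 2 yields no revenue, and product 1 is explored only if $T_1\ge T$. So $\mathrm{CLK}\le(\gamma_p/\gamma)^T$, which tends to $0$ if $\gamma_p<\gamma$.

Completing the quota that consists of product 2 is worth $\gamma/2$ to the seller, and refusing is worth at most $0$. This quota earns $\gamma_p/2$.

***No Margin.*** For small $\xi>0$, let $(p_j,g_j,b_j,c_j)$ be $(0,2,1,0)$, $(\xi,2,1,0)$ and $(1,1,0,c)$ for products 1, 2 and 3, where $0<\delta c<(\gamma-\delta)\xi$. Under clocks, product 3 is never explored, since product 1 gives the same flow at no cost. So $\mathrm{CLK}\le2\xi$.

Take the quota that consists of product 3. Completing it and then keeping product 2 is worth $1+\gamma\xi-\delta c$. Refusing is worth at most $1+\delta\xi$, which is smaller. The quota therefore earns $\gamma$, and we let $\xi\to0$. ∎
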